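# ALMOST PERFECT PARALLELISM IN TIME FOR PASSIVE DIFFERENTIAL LINEAR COMPLEMENTARITY PROBLEMS OF FIXED STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many of the $J$ implicit Euler steps for a differential linear complementarity problem must be performed one after another. For passive, feasible problems of fixed state dimension $m$, we give a deterministic algorithm that reproduces the discrete trajectory with $J^{1+o(1)}$ work and $J^{o(1)}$ parallel time per digit of accuracy. Work counts static complementarity solves and exact arithmetic operations. Alternatively, for every $\delta>0$, polylogarithmically many rounds of solves and $O(J^{1+\delta})$ work per digit suffice. The constants do not depend on the step-size, the time horizon, the matrices, or the number of constraints. The complementarity matrix may be singular and the dynamics undamped. The result holds for every recursion on $\mathbb R^m$ whose steps are nonexpansive in the Euclidean norm and are accessed only by evaluation. For any fixed Lipschitz constant above one, deterministic algorithms with polynomially many evaluations need $\Omega(J/\log J)$ rounds. Our constants grow rapidly with $m$, and no practical efficiency is claimed.

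**Key words.** dynamic complementarity problems, parallel-in-time computation, passivity, nonexpansive maps, complexity

**AMS subject classifications.** 65Y05, 65Y20, 65L20, 90C33

## 1. Introduction.

Consider the differential linear complementarity problem (DLCP)

$$\dot x(t)=Ax(t)+By(t)+f(t),\qquad 0\le y(t)\perp Nx(t)+My(t)+g(t)\ge0, \tag{1.1}$$

on $(0,T)$, where $x(t)\in\mathbb R^m$, $y(t)\in\mathbb R^n$, and $x(0)=x_0$. With $h=T/J$, the implicit Euler method is

$$x_j=x_{j-1}+h(Ax_j+By_j+f_j),\qquad 0\le y_j\perp Nx_j+My_j+g_j\ge0. \tag{1.2}$$

Each step requires the solution of a static linear complementarity problem (LCP) with matrix $M^h=M+hN(I-hA)^{-1}B$. When $x_{j-1}$ determines $x_j$, the method is a recursion

$$x_j=F_j(x_{j-1}),\qquad j=1,\dots,J. \tag{1.3}$$

Wu and Chen [18] proposed to remove this sequential dependence by alternating between LCP solves at all time points and a Laplace inversion for the differential equation. They treat P-matrices and, locally in time, Z-matrices. Their error bound after $k$ iterations has the form $(C_*T)^k/k!$, where $C_*$ contains the Lipschitz constant of the LCP solution map. This bound becomes small only when $k$ exceeds a multiple of $C_*T$. For a fixed step-size, the guaranteed number of iterations is therefore still proportional to $J$. For singular $M$, the iteration may be undefined.

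We ask whether long horizons can be parallelized without greatly increasing the work. We consider *passive* problems, for which a symmetric positive definite matrix $K$ satisfies

$$x^\top K(Ax+By)\le y^\top(Nx+My)\qquad\text{for all }x,y. \tag{1.4}$$

This is the standard assumption for circuits with ideal diodes [4, 11]. It allows undamped systems such as $A=-A^\top$, $B=N^\top$, $M=0$. It makes the maps $F_j$ nonexpansive, but generally neither smooth nor contractive.

The closest earlier idea is due to Nievergelt [16]: compute trajectories from many possible initial values, then join them by interpolation. For nonexpansive maps on a region of radius $R$, direct tabulation gives accuracy $\varepsilon$ in one round, using on the order of $J(JR/\varepsilon)^m$ evaluations. Parallel shooting and parareal [5, 15] avoid tabulation, but their nonlinear analysis uses smoothness [5, 8]. Recent guarantees use contraction, or strong monotonicity and Lipschitz continuity [7, 9, 17]. Time-parallel policy iteration for obstacle problems is studied in [10]. One can also regard (1.2) as a single monotone LCP, for which the standard path-following bound [13] is of order $\sqrt{nJ}$ iterations, up to logarithms. We know of no earlier bound that combines almost linear work with subpolynomial depth for (1.4), even in fixed dimension.

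We prove such a bound. For fixed $m$, the work and parallel time per digit are at most

$$J\exp\bigl(C\sqrt{\log J\log\log J}\bigr)\quad\text{and}\quad\exp\bigl(C\sqrt{\log J\log\log J}\bigr),$$

where $C$ depends only on $m$. Thus, up to a factor $J^{o(1)}$ per digit, $P$ processors give speedup $P$ for every $P\le J$.

The algorithm applies Nievergelt's idea recursively. The difficulty is that every trial trajectory on a long interval seems to need its own trial trajectories on the subintervals. Two facts prevent this multiplication. First, interpolation errors can be bounded by a small fraction of the decrease in squared distance between trajectories, and these decreases telescope in time. Second, arbitrarily many trial trajectories can share polylogarithmically many interpolation tables on each subinterval. The second fact, Lemma 2.3, is the main new ingredient.

The convexity identity behind the first fact is familiar from Kirszbraun's extension theorem [12] and the transportation formula for enlargements of monotone operators [3]. The proof of the second combines a greedy choice of basis, related to barycentric spanners [1], with a dyadic stopping rule of Calderón–Zygmund type.

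Section 2 presents and analyzes the algorithm. Section 3 applies it to (1.2) and treats Lipschitz constants above one. Section 4 concludes.

## 2. The algorithm and the convergence analysis for nonexpansive steps.

Throughout this section, $F_j:\mathbb R^m\to\mathbb R^m$ satisfies $|F_j(u)-F_j(u')|\le|u-u'|$ in the Euclidean norm. The letter $C$ denotes constants depending only on $m$.

A *round* is a batch of evaluations whose arguments are all known beforehand. *Work* counts evaluations and exact operations on real numbers, including comparisons and square roots. *Depth* is the length of the longest chain of dependent evaluations and operations.

Let $R\ge\sum_j|F_j(x_0)-x_0|$; this sum can be computed in one round. Translate coordinates so that $x_0=0$. Since $|x_j|\le|x_{j-1}|+|F_j(0)|$, the trajectory stays in the ball of radius $R$. We compose each $F_j$ with the projection onto this ball. This preserves both the trajectory and nonexpansiveness.

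Let $\mathcal K_j\subset\mathbb R^{2m+1}$ be the convex hull of $(0,0,R^2)$ and all *exact steps*

$$\bigl(u,\ F_j(u),\ |u|^2-|F_j(u)|^2\bigr),\qquad u\in\mathbb R^m.$$

A *path* $\alpha$ on an interval $\mathcal I$ of indices is a sequence $(u_j,v_j,\omega_j)\in\mathcal K_j$, $j\in\mathcal I$, with $v_j=u_{j+1}$. Its first $u_j$ is denoted by $\operatorname{in}\alpha$ and its last $v_j$ by $\operatorname{out}\alpha$. Restrictions, convex combinations, and concatenations with matching endpoints are again paths. For two paths on $\mathcal I$, define their *dissipation* and the *gap* by

$$D(\alpha,\alpha')=\sum_{j\in\mathcal I}\bigl(\omega_j+\omega_j'-2\langle u_j,u_j'\rangle+2\langle v_j,v_j'\rangle\bigr),\qquad \gamma(\alpha)=\tfrac12D(\alpha,\alpha). \tag{2.1}$$

The function $D$ is symmetric, affine in each argument, and additive over subintervals.

**LEMMA 2.1.** *Every summand in (2.1) is nonnegative, and*

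$$|\operatorname{out}\alpha-\operatorname{out}\alpha'|^2+D(\alpha,\alpha')=|\operatorname{in}\alpha-\operatorname{in}\alpha'|^2+\gamma(\alpha)+\gamma(\alpha'). \tag{2.2}$$

*If $\sum_i\theta_i=0$, then*

$$\Bigl|\sum_i\theta_i\operatorname{out}\alpha_i\Bigr|^2-\Bigl|\sum_i\theta_i\operatorname{in}\alpha_i\Bigr|^2=\frac12\sum_{i,l}\theta_i\theta_lD(\alpha_i,\alpha_l). \tag{2.3}$$

*If $\operatorname{in}\alpha-\operatorname{in}\alpha'=\sum_ia_i\operatorname{in}\beta_i+z$, where $\sum_ia_i=0$ and $\sum_i|a_i|\le a$, then*

$$\begin{aligned}D(\alpha,\alpha')\le{}&\gamma(\alpha)+\gamma(\alpha')+|z|^2\\&+a\sum_i\bigl(D(\alpha,\beta_i)+D(\alpha',\beta_i)\bigr)+\frac{a^2}{2}\max_{i,l}D(\beta_i,\beta_l).\end{aligned} \tag{2.4}$$

*Proof.* For two exact steps, the summand is $|u-u'|^2-|F_j(u)-F_j(u')|^2\ge0$. For an exact step and $(0,0,R^2)$, it is $R^2+|u|^2-|F_j(u)|^2\ge0$. For the latter point with itself, it is $2R^2$. Nonnegativity extends to convex combinations.

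The inner products in (2.1) telescope, which gives (2.2) and (2.3). Now apply (2.3) to $\alpha,\alpha',\beta_i$ with coefficients $1,-1,-a_i$. The left side is at least $-|z|^2$. Solving for $D(\alpha,\alpha')$ gives (2.4). ∎

In particular, restriction cannot increase $D$ or $\gamma$. The trajectory (1.3) is a path with gap zero. Applying (2.2) to initial segments shows that every path $\alpha$ on the whole time interval with $\operatorname{in}\alpha=x_0$ satisfies

$$\max_j|v_j-x_j|^2\le\gamma(\alpha). \tag{2.5}$$

It therefore suffices to construct a path with a small gap.

### 2.1. Derivation of the algorithm.

Fix an integer $1\le\nu\le\log_2J$, and let $c=2^\lambda$ be the least power of two with $c\ge J^{1/\nu}$. Append copies of the projection onto the ball until there are $c^\nu$ steps. Divide the time interval recursively into $c$ equal *children*, down to single steps. Put

$$\kappa_k=2\cdot5^k-1,\qquad \kappa=\kappa_m.$$

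**Tasks and tables.** A *task* consists of an interval $\mathcal I$ of this subdivision, a radius $s>0$, a tolerance $0<\eta\le1/c$, and a *frame* $\mathcal F=(\beta_0,\dots,\beta_k)$ of paths on $\mathcal I$, with $k\le m$. Write $r_i=\operatorname{in}\beta_i$. The domain $\Omega$ of the task consists of the points

$$u(a,\zeta)=r_0+\sum_{i=1}^ka_i(r_i-r_0)+s\zeta,\qquad (a,\zeta)\in[-\kappa,\kappa]^k\times[-1,1]^m.$$

Define

$$\Phi(\alpha)=s^2+\sum_iD(\alpha,\beta_i)+\sum_{i,l}D(\beta_i,\beta_l),$$

$$H=s^2+\sum_i|r_i-r_0|^2+\sum_{i,l}D(\beta_i,\beta_l).$$

The function $\Phi$ is affine. For paths with inputs in $\Omega$, (2.2) and (2.4) give

$$\Phi(\alpha)\le CH+(m+1)\gamma(\alpha), \tag{2.6}$$

$$D(\alpha,\alpha')\le\gamma(\alpha)+\gamma(\alpha')+C\bigl(\Phi(\alpha)+\Phi(\alpha')\bigr). \tag{2.7}$$

Place a grid of mesh $\theta=1/\lceil4m/\eta\rceil$ on the parameter box. It has at most $(C/\eta)^{2m}$ points. Let $u^p\in\Omega$ correspond to the grid point $p$. A *table* for the task is a collection of paths with

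$$\operatorname{in}\alpha_p=u^p,\qquad \gamma(\alpha_p)\le\tfrac12\eta\,\Phi(\alpha_p). \tag{2.8}$$

**LEMMA 2.2.** *For every parameter $(a,\zeta)$, multilinear interpolation in a table gives a path $\alpha$ with*

$$\operatorname{in}\alpha=u(a,\zeta),\qquad\gamma(\alpha)\le\eta\,\Phi(\alpha).$$

*Proof.* The interpolant is a convex combination $\alpha=\sum_pt_p\alpha_p$ over the corners of one cell. Its input is correct because $u(a,\zeta)$ is affine. For two corners, (2.4) applies with coefficient bound $2m\theta$ and $|z|^2\le m\theta^2s^2$. It yields

$$D(\alpha_p,\alpha_q)\le\gamma(\alpha_p)+\gamma(\alpha_q)+2m\theta\bigl(\Phi(\alpha_p)+\Phi(\alpha_q)\bigr).$$

Multiply by $t_pt_q/2$ and sum. This gives $\gamma(\alpha)\le(\eta/2+2m\theta)\Phi(\alpha)\le\eta\Phi(\alpha)$. ∎

**Frames for the children.** Number the children of $\mathcal I$ by $b=1,\dots,c$. For a path $w$ on $\mathcal I$, let $w[b]$ be its input to child $b$. For an interval $Q$ of children, let $D_Q$ be the dissipation of the restrictions to $Q$. Given a frame $\mathcal F$, define:

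- $\pi_b(w)$, the orthogonal projection of $w[b]$ onto the affine hull of $\{\beta[b]:\beta\in\mathcal F\}$;
- $d_b(w)=|w[b]-\pi_b(w)|$;
- $e_Q(w)=\max\{D_Q(\beta,\beta'):\beta,\beta'\in\mathcal F\cup\{w\}\}$.

Given a finite family $\mathcal W$ of paths and a number $\sigma>0$, the following procedure assigns a frame to each pair $(w,b)$. Its first call has $Q=\{1,\dots,c\}$, $\mathcal Z=\mathcal W$, and a frame consisting of any one member of $\mathcal W$.

> **Cover$(Q,\mathcal F,\mathcal Z)$**, where $\mathcal F$ has $k+1$ members.
>
> 1. For $w\in\mathcal Z$, let $d(w)$ be $d_b(w)$ at the first child of $Q$. Call $w$ *steady* if $d(w)>\sigma$ and $(1+\kappa_k)^2e_Q(w)\le d(w)^2$.
> 2. Group the steady paths by the integer $i$ with $2^i\sigma<d(w)\le2^{i+1}\sigma$. For each nonempty group $\mathcal Z'$, choose $\beta\in\mathcal Z'$ and call Cover$(Q,\mathcal F\cup\{\beta\},\mathcal Z')$.
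> 3. If $Q=\{b\}$, assign $\mathcal F$ to $(w,b)$ for every unsteady $w$. Otherwise call Cover on both halves of $Q$, with the frame $\mathcal F$ and the unsteady paths.

Calls with an empty family are omitted.

**The recursion.** The constants $C_0,C_1$ below depend only on $m$ and are fixed in the proof of Theorem 2.4.

> **Solve$(\mathcal I,\mathcal F,s,\eta)$.**
>
> If $\mathcal I=\{j\}$, evaluate $F_j$ at all $u^p$ and return the exact steps. Otherwise set
> $$\sigma=s/\sqrt c,\qquad\eta'=\eta/(C_1\lambda^m),\qquad w_p=\beta_0\ \text{ for all }p.$$
> Repeat the following *sweep* until all grid points are finished.
>
> 1. For each unfinished $p$, compute
> $$\delta_p=\gamma(w_p)+|\operatorname{in}w_p-u^p|^2,\qquad\Psi_p=\Phi(w_p)+c\delta_p.$$
> Divide these paths into classes according to $\lfloor\log_2(\Psi_p/s^2)\rfloor$. Run Cover separately on each class.
> 2. For every child $b$, every frame assigned at $b$, and every $s'\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $s'\le C_0\sqrt H$, call Solve on that child. Use the restricted frame, the radius $s'$, and the tolerance $\eta'$. All these calls run concurrently.
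> 3. For each unfinished $p$, build a path $\alpha$ starting at $u^p$, one child at a time. On reaching child $b$ at a point $u$, take the frame assigned to $(w_p,b)$ and write $u=\pi_b(w_p)+z$. Choose the least radius $s'\ge|z|$. Append the path with input $u$ obtained from the corresponding table by Lemma 2.2.
> 4. If $\gamma(\alpha)\le\eta\Phi(\alpha)/2$, store $\alpha_p=\alpha$ and declare $p$ finished. Otherwise replace $w_p$ by $\alpha$.

**The outer iteration.** Start with the path $\beta$ on the whole interval all of whose steps are $(0,0,R^2)$. While $\gamma(\beta)>\varepsilon^2$, run Solve with

$$\mathcal F=(\beta),\qquad s^2=\gamma(\beta),\qquad\eta=1/(9c), \tag{2.9}$$

and replace $\beta$ by the table entry with input $x_0=0$.

### 2.2. Convergence of the algorithm.

The essential feature of the next lemma is that its bounds do not depend on the number of paths.

**LEMMA 2.3.** *Suppose that $|w[b]-w'[b]|\le2^S\sigma$ for all $w,w'\in\mathcal W$ and all $b$, where $S\ge1$ is an integer. Then Cover assigns to each $(w,b)$ exactly one frame $\mathcal F(w,b)$, with at most $m+1$ members, and the following statements hold.*

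1. *The projection $\pi_b(w)$ is an affine combination of the frame's inputs to child $b$, with coefficients whose absolute values sum to at most $\kappa$.*
2. *At most $C(\lambda S)^m$ frames are assigned at any child.*
3. *Fix $w\in\mathcal W$ and any path $\alpha$ on $\mathcal I$. Suppose that $D\le E$ on all pairs from $\mathcal W\cup\{\alpha\}$, including equal pairs, and that $|\alpha[b]-w[b]|\le\rho$ for all $b$. Then*

$$\sum_{b=1}^c\Bigl(d_b(w)^2+\sum_{\beta,\beta'\in\mathcal F(w,b)\cup\{\alpha\}}D_{\{b\}}(\beta,\beta')\Bigr)\le C\lambda^m\bigl(E+c\sigma^2+c\rho^2\bigr). \tag{2.10}$$

*Here $\pi_b(w)$ and $d_b(w)$ refer to the assigned frame.*

*Proof.* *Part A: coefficients and counting.* We prove the following invariant for a call whose frame has $k+1$ members. At every $b\in Q$, the frame's inputs are affinely independent, and the coefficients of $\pi_b(w)$ have absolute sum at most $\kappa_k$ for every $w\in\mathcal Z$. This holds for $k=0$ and is preserved when $Q$ is halved.

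The invariant implies

$$|d_b(w)^2-d_{b'}(w)^2|\le\tfrac12(1+\kappa_k)^2e_Q(w),\qquad b,b'\in Q. \tag{2.11}$$

Indeed, use the coefficients of $\pi_b(w)$ as a competitor for the projection at $b'$, and apply (2.3) on the children between these two inputs. This bounds $d_{b'}(w)^2-d_b(w)^2$. Interchanging $b$ and $b'$ gives the other inequality.

For a steady path, (2.11) shows that

$$\tfrac12d(w)^2\le d_b(w)^2\le\tfrac32d(w)^2\qquad(b\in Q).$$

If $\beta$ is the representative of its group, then $d_b(\beta)>0$ and $d_b(w)\le\sqrt{12}\,d_b(\beta)$. The enlarged frame is therefore affinely independent. The projection onto its affine hull is

$$\pi_b(w)+t\bigl(\beta[b]-\pi_b(\beta)\bigr),\qquad |t|\le4.$$

Its coefficients have absolute sum at most $\kappa_k+4(1+\kappa_k)=\kappa_{k+1}$. This proves the invariant.

When $k=m$, all distances vanish and no path is steady. Hence the procedure terminates, and statement 1 follows. Each path in a call is assigned a frame, passed to one call on the same interval, or passed to both halves. Thus each $(w,b)$ receives exactly one frame.

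A frame assigned at $b$ is determined by the interval and the group index of each of its at most $m$ enlargements. There are $\lambda+1$ possible intervals containing $b$ and at most $S$ group indices. This proves statement 2.

*Part B: the proof of (2.10).* Fix $w$ and $\alpha$, and put $\tau=\sigma^2+\rho^2$. A *$k$-root* is a call containing $w$ in which a frame with $k+1$ members first appears. The initial call is the only $0$-root. For fixed $k$, the intervals of the $k$-roots are disjoint. For a root $(Q,\mathcal F,\mathcal Z)$, let

$$V=\max\{D_Q(\beta,\beta'):\beta,\beta'\in\mathcal F\cup\mathcal Z\cup\{\alpha\}\}.$$

Let $T_k$ be the sum of $V$ over all $k$-roots. Then $T_0\le E$.

Fix a $k$-root. For subintervals $Q'\subset Q$, define

$$\phi(Q')=\sum_{\beta,\beta'\in\mathcal F\cup\{w,\alpha\}}D_{Q'}(\beta,\beta').$$

This function is additive over intervals, and $\phi(Q)\le(m+3)^2V$.

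Consider a $(k+1)$-root $(Q',\mathcal F',\mathcal Z')$ descending from this root, and let $V'$ be its value. If $Q'=Q$, it is the only such root and $V'\le V$.

Otherwise $Q'$ is half of an interval $Q''\subset Q$ on which $w$ was unsteady for $\mathcal F$. Let $d$ be the distance of $w$ from $\mathcal F$ at the start of $Q'$. Unsteadiness on $Q''$ and (2.11) give

$$d^2\le\sigma^2+C\phi(Q''). \tag{2.12}$$

Every $w'\in\mathcal Z'$ is steady on $Q'$ and belongs to the same group as $w$. Relative to $\mathcal F$, its initial distance is therefore at most $2d$, and $e_{Q'}(w')\le4d^2$.

Apply (2.4) on $Q'$ with the frame $\mathcal F$, using differences of projection coefficients. Their absolute sum is at most $2\kappa$. For $w',w''\in\mathcal Z'$, the remainder has length at most $4d$, so

$$D_{Q'}(w',w'')\le Cd^2.$$

For the pair $\alpha,w'$, use the coefficients of $w$ in place of those of $\alpha$. The remainder has length at most $3d+\rho$, so

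$$D_{Q'}(\alpha,w')\le C\bigl(d^2+\rho^2+\phi(Q')\bigr).$$

All other pairs in the definition of $V'$ have dissipation at most $4d^2$ or $\phi(Q')$. By (2.12),

$$V'\le C\bigl(\phi(Q'')+\tau\bigr).$$

There are at most $|Q|$ such roots. Each $Q''$ occurs at most twice, and the dyadic intervals of any one length partition $Q$. Consequently,

$$\sum V'\le C\bigl(\lambda\phi(Q)+|Q|\tau\bigr)\le C\bigl(\lambda V+|Q|\tau\bigr).$$

Summing over the $k$-roots gives $T_{k+1}\le C(\lambda T_k+c\tau)$. Hence

$$T_k\le C\lambda^k(E+c\tau),\qquad k\le m. \tag{2.13}$$

Finally, suppose that the frame of a root is assigned to $(w,b)$. Then $w$ is unsteady on $\{b\}$, so the $b$th summand in (2.10) is at most $\sigma^2+C\phi(\{b\})$. Summing first within each root and then over all roots bounds the left side of (2.10) by $c\sigma^2+C\sum_{k\le m}T_k$. Now use (2.13). ∎

**THEOREM 2.4.** *Let $F_1,\dots,F_J:\mathbb R^m\to\mathbb R^m$ be nonexpansive in the Euclidean norm, with $J\ge4$. Let $R\ge\sum_j|F_j(x_0)-x_0|$ and $0<\varepsilon\le R$. Put*

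$$\Lambda=\log_2J,\qquad L=\log_2(JR/\varepsilon).$$

*For every integer $1\le\nu\le\Lambda$, the algorithm has the following properties.*

1. *It returns states $\tilde x_j$ with $\max_j|\tilde x_j-x_j|\le\varepsilon$.*
2. *With $C$ depending only on $m$,*

$$\text{rounds}\le(C\Lambda)^\nu L,\qquad\text{work}\le J^{1+2m/\nu}\Lambda^{C\nu}L,\qquad\text{depth}\le J^{1/\nu}\Lambda^{C\nu}L. \tag{2.14}$$

*Proof.* Parts A and B show, by induction on the length of the interval, that Solve returns a table. For a single step this is immediate, because exact steps have gap zero.

*Part A: the sweeps are well defined.* We maintain

$$\operatorname{in}w_p\in\Omega,\qquad\gamma(w_p)\le H.$$

Both conditions hold initially. They imply $\delta_p\le CH$ and, by (2.2),

$$|w_p[b]-w_q[b]|^2\le CH,\qquad D(w_p,w_q)\le CH. \tag{2.15}$$

Suppose that the part of $\alpha$ preceding child $b$ has gap at most $(b-1)H/c$. By (2.2),

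$$|\alpha[b]-w_p[b]|^2\le\delta_p+H.$$

Together with (2.15), this bounds the vector $z$ in step 3 by $C\sqrt H$. Fix $C_0\ge1$ so that $2|z|\le C_0\sqrt H$. A suitable radius $s'$ is then available. By statement 1 of Lemma 2.3, the projection coefficients and $\zeta=z/s'$ lie in the parameter box of the subtask.

By (2.15), every subtask satisfies

$$H'\le CH,\qquad s'^2\ge s^2/c. \tag{2.16}$$

Lemma 2.2 and (2.6) show that the gap $\gamma_b$ of the appended path satisfies

$$\gamma_b\le\eta'\bigl(CH+(m+1)\gamma_b\bigr).$$

Since $\eta'\le1/(C_1c)$, a sufficiently large $C_1$ gives $\gamma_b\le H/c$. This completes the induction over $b$. It also shows that $\gamma(\alpha)\le H$, so the invariant is preserved.

*Part B: convergence of the sweeps.* Fix an unfinished $p$, let $\alpha$ be its new path, and put

$$\Psi'=\Phi(\alpha)+c\gamma(\alpha).$$

Every $w_q$ in the class of $w_p$ has $\Phi(w_q)\le2\Psi_p$ and $\gamma(w_q)\le2\Psi_p$. By (2.7) and (2.2), statement 3 of Lemma 2.3 applies with

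$$E=C(\Psi_p+\Psi'),\qquad\rho^2=\delta_p+\gamma(\alpha).$$

Moreover, $c\sigma^2=s^2\le\Psi_p$ and $c\rho^2\le\Psi_p+\Psi'$.

The radius chosen at child $b$ satisfies

$$s'^2\le\sigma^2+4|z|^2\le\sigma^2+8d_b(w_p)^2+8\rho^2.$$

Sum the estimates of Lemma 2.2 over the children and use (2.10). For sufficiently large $C_1$, we obtain

$$\gamma(\alpha)\le C\eta'\lambda^m(\Psi_p+\Psi')\le\frac{\eta}{12}(\Psi_p+\Psi'). \tag{2.17}$$

If $\Psi'\ge\Psi_p/2$, then

$$\gamma(\alpha)\le\frac\eta4\bigl(\Phi(\alpha)+c\gamma(\alpha)\bigr).$$

Since $\eta c\le1$, this gives $\gamma(\alpha)\le\eta\Phi(\alpha)/3$, and $p$ is finished. Thus, whenever $p$ remains unfinished, its new value of $\Psi_p$ is $\Psi'<\Psi_p/2$.

Initially $\Psi_p\le CcH$, and always $\Psi_p\ge s^2$. Hence Solve returns a table after at most

$$1+\log_2(CcH/s^2) \tag{2.18}$$

sweeps.

*Part C: the outer iteration.* Let $\alpha$ replace $\beta$ in (2.9). Their inputs agree, so (2.2) gives $\Phi(\alpha)\le\gamma(\alpha)+4\gamma(\beta)$. Since $\eta\le1/9$, it follows that $\gamma(\alpha)\le\gamma(\beta)/2$.

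The initial gap is $c^\nu R^2\le2^\nu JR^2\le J^2R^2$. At most $2L+1$ outer iterations are therefore needed. Statement 1 follows from (2.5).

*Part D: the cost.* Consider one outer iteration. Its top task has $H/s^2=3$. By (2.16), every task has

$$H/s^2\le3(Cc)^\nu\le J^C.$$

In each task, the numbers of sweeps, classes, and radii are thus at most $C\Lambda$. Lemma 2.3 applies with $S\le C\Lambda$. Over all its sweeps, a task creates at most $(C\Lambda)^{2m+3}$ subtasks on each child. These run in at most $C\Lambda$ consecutive batches.

It follows that there are at most $(C\Lambda)^\nu$ rounds, and at most $\Lambda^{C\nu}$ tasks on any interval of the subdivision.

Every tolerance is at least $(9c)^{-1}(C_1\lambda^m)^{-\nu}$. Each grid therefore has at most

$$G=c^{2m}\Lambda^{C\nu}$$

points. Apart from its subtasks, a task on $\mathcal I$ costs at most $G|\mathcal I|\Lambda^C$ operations. Indeed, after prefix sums of the $\omega_j$ have been formed, any dissipation can be computed from endpoint data in $C$ operations. Each path enters at most $Cc$ calls of Cover per sweep. Each interpolation combines at most $4^m$ stored paths. Grouping, table lookup, and copying frames cost further factors $\Lambda^C$.

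Summing over the $\nu+1$ levels gives work at most

$$(\nu+1)c^\nu G\Lambda^{C\nu}\le J^{1+2m/\nu}\Lambda^{C\nu}.$$

Within a sweep, Cover has at most $\lambda+m+1$ recursion levels, and step 3 has $c$ successive stages. All grid points are handled concurrently, using parallel summation and sorting. The depth of a sweep, excluding its subtasks, is thus at most $c\Lambda^C$. The depth of an outer iteration is at most $c\Lambda^{C\nu}$.

Multiplication by $2L+1$ proves (2.14). ∎

**COROLLARY 2.5.** *Fix $m$, and assume the hypotheses of Theorem 2.4.*

1. *For every fixed $\delta>0$, accuracy $\varepsilon$ is attained with $O(J^{1+\delta}L)$ work and $O\bigl((\log J)^{\lceil4m/\delta\rceil}L\bigr)$ rounds.*
2. *Accuracy $\varepsilon$ is attained with work at most $J\Gamma L$ and depth at most $\Gamma L$, where*

$$\Gamma=\exp\bigl(C\sqrt{\log J\log\log J}\bigr)=J^{o(1)}.$$

*Proof.* For statement 1, take $\nu=\lceil4m/\delta\rceil$, which is admissible for large $J$. For statement 2, take $\nu=\lceil\sqrt{\Lambda/\log_2\Lambda}\,\rceil$. ∎

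*Remark 2.1 (speedup).* Brent's scheduling principle [2] turns statement 2 into time $O(J\Gamma L/P)$ on $P\le J$ processors. Any algorithm that accesses the maps only by evaluation needs time at least $J/P$, because each map could be an unknown translation. The bound is therefore optimal up to the factor $\Gamma L$.

## 3. Application to passive DLCPs and generalization.

Call (1.2) *feasible* if, for each $j$, there are $x\in\mathbb R^m$ and $y\ge0$ with $Nx+My+g_j\ge0$. This condition is necessary for a discrete trajectory to exist. Write $|x|_K=(x^\top Kx)^{1/2}$.

The next lemma expresses the known connection between passivity and maximal monotonicity [4]. We include a direct proof.

**LEMMA 3.1.** *Assume (1.4) and feasibility. For every $h>0$, step $j$ of (1.2) defines a map $F_j:\mathbb R^m\to\mathbb R^m$ that is nonexpansive in $|\cdot|_K$.*

*Proof.* After the change of variables $x\mapsto K^{1/2}x$, we may assume $K=I$. Then

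$$\mathcal Q(x,y)=y^\top(Nx+My)-x^\top(Ax+By)\ge0.$$

In particular, $I-hA$ is invertible. For any $y$, put $x=h(I-hA)^{-1}By$. Then

$$y^\top M^hy=\mathcal Q(x,y)+|x|^2/h\ge0. \tag{3.1}$$

A step from the state $z$ requires the solution of $\mathrm{LCP}(q,M^h)$, where

$$q=g_j+N(I-hA)^{-1}(z+hf_j).$$

A feasible LCP with a positive semidefinite matrix, not necessarily symmetric, is solvable [6, Theorem 3.1.2].

Suppose that this LCP is infeasible. Farkas' lemma gives $y\ge0$ with $(M^h)^\top y\le0$ and $q^\top y<0$. By (3.1), $By=0$ and $\mathcal Q(0,y)=0$. Since $(0,y)$ minimizes $\mathcal Q$, differentiation in $x$ gives $N^\top y=By=0$. Hence $M^\top y\le0$ and $g_j^\top y<0$. It follows that $y^\top(Nx'+My'+g_j)<0$ for all $x'$ and all $y'\ge0$, contradicting feasibility.

Finally, take solutions of the step from two initial states, and denote differences by $\Delta$. Passivity and complementarity give

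$$\langle\Delta x,\Delta x-\Delta z\rangle\le h\,\Delta y^\top(N\Delta x+M\Delta y)\le0.$$

Thus $|\Delta x|\le|\Delta z|$. In particular, the new state is unique. ∎

**THEOREM 3.2.** *Suppose that (1.4) holds with a given $K$ and that (1.2) is feasible. For every $h>0$, Theorem 2.4 and Corollary 2.5 apply to the implicit Euler trajectory, with $R$ and the error measured in $|\cdot|_K$. One evaluation consists of one LCP solve with matrix $M^h$ and the associated matrix-vector products. The constants are independent of $h$, $T$, $n$, the matrices, and the source terms.*

*Proof.* Use Lemma 3.1 and apply Theorem 2.4 in the coordinates $K^{1/2}x$. ∎

*Remark 3.1 (other schemes).* Section 2 uses no property of the implicit Euler method beyond nonexpansiveness. In fixed dimension it therefore also covers variable step-sizes, resolvents of nonlinear maximal monotone operators, and successive projections onto nonempty closed convex sets.

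We finish by examining what happens when the steps can expand distances. The lower bound below is a standard pointer-chasing argument. For an algebraic obstruction to parallelizing nonlinear recursions, see [14].

**PROPOSITION 3.3.** *Let $\ell>1$.*

1. *If the maps $F_j$ are $\ell$-Lipschitz, then Theorem 2.4 holds with $L$ replaced by $L+J\log_2\ell$.*
2. *Suppose that a deterministic algorithm accesses the maps only through at most $W\ge1$ evaluations. If it approximates $x_J$ with error less than $1/2$ for $x_0=0$ and all $\ell$-Lipschitz maps $F_j:\mathbb R\to[0,1]$, then its worst-case number of rounds is at least*

$$\left\lfloor\frac{J}{1+\lceil\log_\ell(2W)\rceil}\right\rfloor.$$

*Proof.* For statement 1, translate so that $x_0=0$. The maps $z\mapsto\ell^{-j}F_j(\ell^{j-1}z)$ are nonexpansive, and their trajectory is $\ell^{-j}x_j$. Apply Theorem 2.4 with the same $R$ and accuracy $\varepsilon\ell^{-J}$.

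For statement 2, put $U=2W$ and $t=\lceil\log_\ell U\rceil$. Form stages of $t+1$ steps. The first map in stage $r$ interpolates linearly the values

$$i/U\longmapsto\chi_r(i)/U^2,\qquad i,\chi_r(i)\in\{0,\dots,U\},$$

and is constant on each side of $[0,1]$. It is $1$-Lipschitz. Each of the other $t$ maps multiplies by $U^{1/t}\le\ell$ and projects onto $[0,1]$. The stage thus sends $i/U$ to $\chi_r(i)/U$. Any leftover steps are projections onto $[0,1]$.

One evaluation involves at most two addresses $i$ of one stage. Every stage therefore always has an untouched address.

Before round $r$, an adversary ensures that the trajectory enters stage $r$ at an untouched address. After seeing that round's queries, it directs this address to an address of stage $r+1$ that is still untouched. It sets all other newly requested values to zero.

If there are fewer rounds than stages, the remaining trajectory can be routed through untouched addresses to either $0$ or $1$. Both choices agree with every answer given. The algorithm has error at least $1/2$ for one of them. ∎

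## 4. Conclusions.

In fixed state dimension, the implicit Euler trajectory of a passive, feasible DLCP can be computed with almost linear work and subpolynomial depth per digit. Neither smoothness, damping, nor a Lipschitz solution map for the static complementarity system is needed. The proof rests on Lemma 2.3, which lets arbitrarily many trial trajectories share a small number of interpolation tables. Proposition 3.3 shows that, for deterministic algorithms based on evaluations, the conclusion fails for every fixed Lipschitz constant above one.

These are complexity results in exact arithmetic, and we report no numerical experiments. The tables have size exponential in $m$, so the bounds are not useful for fine spatial discretizations such as the parabolic Signorini problem in [18]. We leave open whether the dependence on $m$ can be made polynomial, and whether the factor $J^{o(1)}$ can be made polylogarithmic in both work and depth.

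## REFERENCES

[1] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[2] R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM, 21 (1974), pp. 201–206.

[3] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[4] M. K. Camlibel and J. M. Schumacher, *Linear passive systems and maximal monotone mappings*, Math. Program., 157 (2016), pp. 397–420.

[5] P. Chartier and B. Philippe, *A parallel shooting technique for solving dissipative ODE's*, Computing, 51 (1993), pp. 209–236.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] H. Egger and A. Schafelner, *A parallel-in-time solver for nonlinear degenerate time-periodic parabolic problems*, arXiv:2502.21013, 2025.

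[8] M. J. Gander and E. Hairer, *Nonlinear convergence analysis for the parareal algorithm*, in Domain Decomposition Methods in Science and Engineering XVII, Springer, 2008, pp. 45–56.

[9] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman, *Predictability enables parallelization of nonlinear state space models*, arXiv:2508.16817, 2025.

[10] X.-M. Gu, J. Liu, and C. W. Oosterlee, *Parallel-in-time iterative methods for pricing American options*, arXiv:2405.08280, 2024.

[11] L. Han, A. Tiwari, M. K. Camlibel, and J.-S. Pang, *Convergence of time-stepping schemes for passive and extended linear complementarity systems*, SIAM J. Numer. Anal., 47 (2009), pp. 3768–3796.

[12] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934), pp. 77–108.

[13] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 44 (1989), pp. 1–26.

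[14] H. T. Kung, *New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences*, J. ACM, 23 (1976), pp. 252–261.

[15] J.-L. Lions, Y. Maday, and G. Turinici, *Résolution d'EDP par un schéma en temps « pararéel »*, C. R. Acad. Sci. Paris Sér. I Math., 332 (2001), pp. 661–668.

[16] J. Nievergelt, *Parallel methods for integrating ordinary differential equations*, Comm. ACM, 7 (1964), pp. 731–733.

[17] *Towards a modern theory of time parallelization for nonlinear ODEs*, preprint, arXiv:2612.35749, 2026.

[18] S.-L. Wu and X. Chen, *A parallel iterative algorithm for differential linear complementarity problems*, SIAM J. Sci. Comput., 39 (2017), pp. A3040–A3066.
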